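# The Complexity of Model Checking Fresh Labelled Transition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandukara and Tzevelekos gave an exponential upper bound for model checking $\mu$FHML, a modal fixpoint logic with name quantifiers, on fresh labelled transition systems (FLTSs). We improve this bound and prove unconditional lower bounds. Consider finitely presented FLTSs with $r$ registers whose transitions do not test the size of the history; these include all fresh-register automata. For formulas that keep at most $k$ values live at once, we reduce model checking to a parity game of size proportional to $(r+k+1)^{k+1}$ times the sizes of the system and the formula. For alternation-free formulas, the resulting algorithm is nearly optimal on deterministic word RAMs. Its exponent is within an additive 2 of the best possible for fixed $k\ge3$, and within a factor $1+o(1)$ for a fixed system. The problem is EXPTIME-complete already for a fixed one-state automaton that stores no names, with recursion variables of arity zero. If transitions may test the size of the history against given sets of numbers, the problem is decidable exactly when these sets have a decidable monadic second-order theory.

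## 1 Introduction

Systems that exchange identifiers and create new ones are commonly modelled as transition systems over an infinite set of *names* [4]. Fresh-register automata (FRAs) [18] are a basic example. They hold finitely many names in registers and can demand a name that has never occurred before. Their configurations therefore contain a *history*, which grows without bound.

Bandukara and Tzevelekos [2] generalised FRAs to FLTSs and introduced the logic $\mu$FHML for them. Let the system have a set $Q$ of state orbits and $r$ registers, and let the formula $\phi_0$ have alternation depth $d$. Let $M$ be the number of names in $\phi_0$ plus the nesting depth of its value binders. Their main theorem bounds the time for model checking by

$$O\Big(\big(|Q|\cdot|\phi_0|\cdot\tfrac{M!}{|\mathrm{supp}(\phi_0)|!}\cdot(M+r+1)^{M+1}\big)^{\log d+6}\Big)\tag{1}$$

plus the cost of building a game with the help of a permutation oracle. They give no lower bound, and they propose bounding the number of registers or the arities of recursion variables as a next step.

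We replace $M$ by the *width* $k\le M$, the largest number of values live at one subformula. Call an FLTS *size-blind* if its transitions do not test the size of the history, and write $|\mathcal L|$ for the size of its presentation. Our results are as follows.

- For size-blind FLTSs we build, without oracles, a game of size $O(N)$, where $N=|\mathcal L|\,|\phi_0|\,(r+k+1)^{k+1}$. After polynomial preprocessing, model checking takes time $O(k^2N)$ for alternation-free formulas and $2^{O(d)}N^{2+\varepsilon}$ in general (Theorem 14).
- No deterministic word RAM can lower the exponent below $k$ for fixed $k\ge3$, or to $(1-\varepsilon)k$ for a fixed system. This holds for formulas with a single fixpoint and needs no complexity hypothesis (Theorem 20).
- Bounding both the registers and the arities leaves the size-blind problem EXPTIME-complete, because the history itself can serve as memory (Theorem 21).
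- For FLTSs that test the size of the history, we determine which tests keep the problem decidable (Theorem 16).

**Related work.** Our comparisons with [2] refer to its arXiv version of June 2025. The logic descends from those of Dam [9] and of Klin and Łełyk [16]. The idea that only a bounded part of the history matters appears in the work of Eberhart and Klin [10] and in [2], which also passes to a game on orbits. Our upper bound refines that approach. Measuring formulas by width is familiar from finite-variable query languages [19].

Parity games have recently been shown to be solvable in polynomial time; see Comin [7], who builds on work of OpenAI and of Hajiaghayi and Mittal. This makes the exponent in (1) constant but leaves its base unchanged. We use it only in Theorem 14(3).

Unconditional bounds $n^{\Omega(k)}$ from time hierarchies are known for pebble games [1, 3] and for Weisfeiler–Leman equivalence [17]. To avoid losing a constant factor in the exponent, we use the simulation of RAMs by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [14] and Heath [13]. The method of Appendix B is theirs. We give a full proof because we need a particular succinct form of it.

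## 2 Nominal sets and presentations of FLTSs

Fix a countably infinite set $\mathbb A$ of names. A *nominal set* carries an action of the finite permutations of $\mathbb A$ in which every element $s$ has a least finite support $\mathrm{supp}(s)$. A relation is *equivariant* if it is invariant under this action. A *label* is a pair $(t,\vec a)$, where $t$ comes from a finite set of tags and $\vec a$ is a tuple of names whose length is the arity of $t$.

**Definition 1** ([2]). An *FLTS* has a nominal set of states, which in this paper always has finitely many orbits. A *configuration* is a pair $(s,H)$ with $\mathrm{supp}(s)\subseteq H\subseteq\mathbb A$ and $H$ finite. The transition relation is equivariant, and each transition $(s,H)\xrightarrow{t,\vec a}(s',H')$ satisfies $\mathrm{supp}(s')\subseteq\mathrm{supp}(s)\cup\{\vec a\}$ and $H'=H\cup\{\vec a\}$.

The further "fresh support" condition of [2] follows from equivariance, since the permutations it concerns fix $(s,H)$.

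By the representation theorem of [4], each orbit $q$ of states is described by a number $r_q$ and a group $G_q$ of permutations of $[r_q]=\{1,\dots,r_q\}$. Its states are the classes $[q,\rho]$ of injections $\rho:[r_q]\to\mathbb A$ modulo $\rho\sim\rho\circ g$ for $g\in G_q$. The support of $[q,\rho]$ is the range of $\rho$. We call the elements of $[r_q]$ *registers* and put $r=\max_q r_q$.

**Definition 2.** A *presentation* lists the set $Q$ of orbits, the numbers $r_q$, generators of each $G_q$, and finitely many *rules* $(q,t,\vec e,O,q',f,Z)$. In a rule:

- $\vec e$ is a tuple over $[r_q]\uplus J$, where $J$ is the set of *placeholders* occurring in $\vec e$;
- $O\subseteq J$, and $f:[r_{q'}]\to[r_q]\uplus J$ is injective;
- $Z\subseteq\mathbb N$ is the *guard*.

The rule generates the transitions

$$([q,\rho],H)\xrightarrow{t,\hat\rho(\vec e)}([q',\hat\rho\circ f],\,H\cup\hat\rho(J))$$

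for all $\rho$ and $H$ with $|H|\in Z$, and all injective extensions $\hat\rho$ of $\rho$ to $J$ with $J\cap\hat\rho^{-1}(H)=O$. We write $|\mathcal L|$ for the total number of orbits, generators and rules. The presentation is *size-blind* if every guard is $\mathbb N$.

**Lemma 3.** Every FLTS has a presentation.

*Proof.* Given a transition, choose representatives of its two states. Introduce one placeholder for each name of the label that is outside the source registers. This determines a tuple $(q,t,\vec e,O,q',f)$, and there are finitely many such tuples up to renaming placeholders.

Two transitions generated by the same tuple from histories of equal size differ by a permutation: match the two maps $\hat\rho$, and then the remaining names of the histories. By equivariance, we may take as guard the set of history sizes at which the tuple arises. ∎

**Example 4.** An FRA has finitely many states, each with a set of available registers. A transition $q\xrightarrow{t,x}q'$ reads one name. If $x=i$, this is the name in register $i$. If $x=i^\bullet$, it is a name in no register, and if $x=i^\circledast$, it is a name outside the history. In the last two cases the name is stored in register $i$. Registers unavailable at $q'$ are then erased. An FRA thus has a size-blind presentation with trivial groups and at most two rules per transition.

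## 3 Fresh HML with recursion and its width

Negation can be eliminated from $\mu$FHML without increasing size [2], so we take the dual connectives as primitive.

**Definition 5.** A *value* $u$ is a name or a variable. With $\sigma\in\{\mu,\nu\}$, formulas are given by

$$\begin{aligned}\phi::={}&u=u\mid u\ne u\mid\phi\vee\phi\mid\phi\wedge\phi\mid{\textstyle\bigvee_x}\phi\mid{\textstyle\bigwedge_x}\phi\mid\text{И}x.\phi\\&\mid\langle t,\vec u\rangle\phi\mid[t,\vec u]\phi\mid(\sigma X(\vec x).\phi)(\vec u)\mid X(\vec u).\end{aligned}$$

Formulas denote sets of configurations, relative to an assignment $\xi$ that maps each $X$ to a function from tuples of names to such sets. The quantifiers $\bigvee_x,\bigwedge_x$ range over $\mathbb A$, and the modalities range over transitions with the given label. The formula $(\sigma X(\vec x).\chi)(\vec a)$ denotes the value at $\vec a$ of the least or greatest fixpoint of

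$$f\mapsto\big(\vec b\mapsto[\![\chi\{\vec b/\vec x\}]\!]_{\xi[X\mapsto f]}\big).$$

Finally, $\text{И}x.\chi$ holds if $\chi\{a/x\}$ holds for all but finitely many $a$. For finitely supported $\xi$ this agrees with the clause in [2], which asks for some (equivalently, every) $a$ fresh for $\chi$, $\xi$ and the history. Only such $\xi$ arise in fixpoint iteration; see Appendix A.

Fix a sentence $\phi_0$, renamed so that no variable is bound twice. Subformulas are understood as occurrences. The size $|\phi_0|$, as in [2], is at least the number of subformulas plus the total length of the tuples $\vec u$. Let $\mathrm{fv}(\psi)$ consist of the names and free value variables of $\psi$.

**Definition 6.** For a binder $\sigma X(\vec x).\chi$ and a subformula $\psi$ of $\phi_0$, define, from the outermost binder inwards,

$$\mathrm{par}(X)=(\mathrm{fv}(\chi)\setminus\{\vec x\})\cup\!\!\bigcup_{Y\ne X\text{ free in }\chi}\!\!\mathrm{par}(Y),\qquad \mathrm{lv}(\psi)=\mathrm{fv}(\psi)\cup\!\!\bigcup_{X\text{ free in }\psi}\!\!\mathrm{par}(X).$$

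The members of $\mathrm{lv}(\psi)$ are *live* at $\psi$. The *width* of $\phi_0$ is $\max_\psi|\mathrm{lv}(\psi)|$.

The definition has three immediate consequences.

- If $\psi$ is $X(\vec u)$ or $(\sigma X(\vec x).\chi)(\vec u)$, then $\mathrm{lv}(\psi)=\{\vec u\}\cup\mathrm{par}(X)$ and $\mathrm{lv}(\chi)\subseteq\{\vec x\}\cup\mathrm{par}(X)$.
- If $\psi$ quantifies $x$ over $\chi$, then $\mathrm{lv}(\psi)=\mathrm{lv}(\chi)\setminus\{x\}$.
- For the other connectives, the live set of an immediate subformula is contained in $\mathrm{lv}(\psi)$.

Every value live at $\psi$ is a name of $\phi_0$ or is bound above $\psi$. Hence the width is at most $M$.

**Example 7.** Omitting tags, the formula

$${\textstyle\bigvee_{x_1}}\langle x_1\rangle{\textstyle\bigvee_{x_2}}\big(x_1\ne x_2\wedge\langle x_2\rangle{\textstyle\bigvee_{x_3}}(x_2\ne x_3\wedge\cdots)\big)$$

with $j\ge2$ quantifiers asks for a path whose consecutive names differ. It has $M=j$ and width 2.

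Write $X\succ Y$ if $X$ is free in the subformula binding $Y$, and $\succ^+$ for the transitive closure. The *alternation depth* $d$ is the greatest length of a $\succ^+$-chain alternating between $\mu$ and $\nu$. A formula is *alternation-free* if $d\le1$.

Let $\Omega(X)$ be the least natural number that is odd for $\mu$, even for $\nu$, and at least $\Omega(Y)$ for all $Y\prec X$. By induction, $\Omega(X)$ is at most the length of the longest alternating chain starting at $X$. So $\Omega(X)\le d$.

## 4 Parity games and model checking

Games are played by Defender and Attacker. A player who cannot move loses. Defender wins an infinite play if the highest rank occurring infinitely often is even.

A *functional bisimulation* between games preserves owners and ranks, and maps the successors of each position onto the successors of its image. It preserves winners, since strategies transfer along it move by move.

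Throughout this section, $k\ge1$ bounds the width of $\phi_0$ and $B=r+k+1$. We treat the names in $\phi_0$ as variables that are never bound. The initial valuation $\eta_0$ maps each of them to itself.

**Definition 8.** The game $\mathcal G$ has positions $(s,H,\psi,\eta)$ with $\eta:\mathrm{lv}(\psi)\to\mathbb A$. Its moves are as follows; after each, the valuation is restricted to the live values.

- At $\vee$ or $\wedge$, choose an operand.
- At $\bigvee_x$ or $\bigwedge_x$, assign any name to $x$.
- At $\text{И}x$, assign to $x$ a name outside $H\cup\mathrm{rng}(\eta)$.
- At a modality, follow a transition labelled $(t,\eta(\vec u))$.
- At $X(\vec u)$ or $(\sigma X(\vec x).\chi)(\vec u)$, assign $\eta(\vec u)$ to $\vec x$ and go to $\chi$.

Attacker owns $\wedge$, $\bigwedge_x$, boxes and true atoms. Defender owns the other positions. Positions at $X(\vec u)$ have rank $\Omega(X)$, and all others have rank 0.

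**Lemma 9.** $(s_0,H_0)\in[\![\phi_0]\!]$ iff Defender wins $\mathcal G$ from $(s_0,H_0,\phi_0,\eta_0)$.

This is a version of the game theorem of [2], and we prove it in Appendix A. We next remove all names from the game.

**Definition 10.** A *type* over an orbit $q$ and a set $V$ of values is a partition of $V$ whose blocks are marked by a register, by $\mathsf{old}$ or by $\mathsf{new}$. Each register marks at most one block. We write $o(\tau)$ for the number of old blocks of $\tau$. The group $G_q$ acts on types through the registers, and $[\tau]$ is the class of $\tau$.

The type of $(\rho,H,\eta)$ groups together the values with the same image under $\eta$. A block with image $a$ is marked $i$ if $a=\rho(i)$, $\mathsf{old}$ if $a\in H\setminus\mathrm{rng}(\rho)$, and $\mathsf{new}$ if $a\notin H$.

**Definition 11.** The *type game* $\mathcal T$ has positions $(q,[\tau],\psi,h)$, where $\tau$ is a type over $q$ and $\mathrm{lv}(\psi)$, and $h\ge r_q+o(\tau)$. Owners and ranks are as in $\mathcal G$, with the truth of atoms read from the partition. The moves are as follows, and each resulting type is restricted to the live values.

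1. At $\vee$ or $\wedge$, choose an operand.
2. At a fixpoint or a recursion variable, simultaneously put each $x_i$ in the block of $u_i$ and go to the body.
3. At a quantifier whose variable $x$ is not live in its body, keep $\tau$. Otherwise, at $\text{И}x$ add the block $\{x\}$, marked $\mathsf{new}$. At $\bigvee_x$ or $\bigwedge_x$, either put $x$ in an existing block or add the block $\{x\}$. Its mark may be an unused register, $\mathsf{new}$ or, provided $h>r_q+o(\tau)$, $\mathsf{old}$.
4. At a modality with label $(t,\vec u)$, choose $\tau'\in[\tau]$ and a rule $(q,t,\vec e,O,q',f,Z)$ with $h\in Z$ that *matches* $\tau'$. Matching means that:
   - $e_i=e_j$ iff $u_i$ and $u_j$ share a block;
   - the block of $u_i$ is marked $e_i$ if $e_i$ is a register, $\mathsf{old}$ if $e_i\in O$, and $\mathsf{new}$ otherwise.

   Mark the block of each $u_i$ by $e_i$. Then replace every mark $e\in[r_q]\uplus J$ by $f^{-1}(e)$, or by $\mathsf{old}$ if this is undefined. Go to the body, with orbit $q'$ and counter $h+|J\setminus O|$.

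**Lemma 12.** The map $([q,\rho],H,\psi,\eta)\mapsto(q,[\tau],\psi,|H|)$, where $\tau$ is the type of $(\rho,H,\eta)$, is a functional bisimulation from $\mathcal G$ to $\mathcal T$.

*Proof.* As $\rho$ ranges over the representatives of the state, $\tau$ ranges over exactly one class. So the map is well defined. Moves 1–3 commute with the action of $G_q$, and cases 1 and 2 are immediate.

For case 3, consider the names outside $\mathrm{rng}(\rho)\cup\mathrm{rng}(\eta)$. Infinitely many of them are outside $H$, and exactly $|H|-r_q-o(\tau)$ are in $H$. So the listed extensions of $\tau$ are precisely those that can be realised.

For case 4, fix a representative $\rho$ and a rule with $|H|\in Z$. The label forces $\hat\rho(e_i)=\eta(u_i)$ for all $i$. These equations define an extension as in Definition 2 exactly when the rule matches the type of $(\rho,H,\eta)$.

After the transition, the registers hold $\hat\rho\circ f$. The other names in the range of $\hat\rho$ are in the history but in no register, and all remaining names keep their status. The history gains $|J\setminus O|$ names. This is the stated update. ∎

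**Lemma 13.** Let $\mathcal L$ be size-blind and put $N=|\mathcal L|\,|\phi_0|\,B^{k+1}$. There is a functional bisimulation from $\mathcal T$ to a game with at most $|Q|\,|\phi_0|\,B^{k+1}$ positions and $2N$ moves. Once the input has been read, this game can be built in time $O(k^2N+|\phi_0|^3)$.

*Proof.* The counter never decreases, and moves consult it only in the test $h>r_q+o(\tau)$. When this test is made, $\tau$ has at most $k-1$ values, so $r_q+o(\tau)<r+k$. Replacing $h$ by $\min(h,r+k)$ is therefore a functional bisimulation. It leaves $B$ counter values.

Describe a type by listing its values in a fixed order. Each value lies in a register, joins the block of an earlier value, or opens an old or a new block. This gives at most $r+(k-1)+2=B$ options per value. So types on $j$ values are coded by words in $[B]^j$, and the bound on positions follows.

Now fix $\psi$ and $h$. Cases 1 and 2 give at most $2|Q|B^k$ moves. Case 3 gives at most $|Q|B^k$, since when $x$ is live there are at most $B^{k-1}$ types per orbit, each with at most $B$ extensions. Case 4 gives at most one move per pair of a type and a rule. Summing over $\psi$ and $h$ gives at most $2N$ moves.

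Live sets and ranks are computed in time $O(|\phi_0|^3)$. We tabulate the maps $f^{-1}$ and use the codes of types as array indices. The classes $[\tau]$ are the connected components of the graph joining each type to its images under the generators. We then enumerate the moves as counted above, and redirect their ends to classes. An operation on a type costs $O(k^2(1+|\vec u|))$, and the factors $1+|\vec u|$ sum to at most $|\phi_0|$ over all subformulas. The total is $O(k^2N)$. ∎

**Theorem 14.** Let $\mathcal L$ be given by a size-blind presentation with $r$ registers. Let $\phi_0$ have alternation depth $d$ and width at most $k$, where $k\ge1$. Put

$$N=|\mathcal L|\cdot|\phi_0|\cdot(r+k+1)^{k+1}.$$

After reading the input and $O(|\phi_0|^3)$ preprocessing, whether a given configuration satisfies $\phi_0$ can be decided in time:

1. $O(k^2N)$, if $d\le1$;
2. $O(c_\varepsilon^{\,d}N^{2+\varepsilon})$ for every $\varepsilon>0$, where $c_\varepsilon$ depends only on $\varepsilon$;
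3. $N^{O(1)}$ for every $d$, using the algorithm of [7].

*Proof.* By Lemmas 9, 12 and 13, it suffices to solve a game with $v\le N$ positions, $e\le2N$ moves and ranks at most $d$.

For (1), every cycle unfolds a recursion variable. The variables unfolded in a strongly connected component are $\succ^+$-below the outermost one (see Appendix A), so they are all of one kind. The components are thus reachability or safety games. They are solved bottom-up in total time $O(v+e)$.

For (2), the algorithm of Jurdziński and Lazić [15] takes time at most $ev\binom{\lceil\log_2v\rceil+d+2}{d+1}$, up to factors polynomial in $\log v$ and $d$. Apply $\binom{a+b}{b}\le(1+\delta)^a(1+1/\delta)^b$ with $\delta>0$ small enough.

For (3), by [7, Corollary 3] a parity game is solvable with $O(e+v^{41})$ operations on numbers of polynomial length. ∎

**Remark 15.** The number of positions in Lemma 13 improves the base of (1): the factorial disappears and $k$ replaces $M$. Our running time counts the rules of a presentation, whereas [2] accesses states through an oracle. For an FRA with transition set $\delta$, we simply have $|\mathcal L|\le|Q|+2|\delta|$.

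Definition 1 allows arbitrary guards, although the truncation of histories in [2] implicitly uses size-blindness. The next result shows exactly which guards preserve decidability.

**Theorem 16.** Let $Z_1,\dots,Z_j\subseteq\mathbb N$. Model checking is decidable on presentations with guards among $\mathbb N,Z_1,\dots,Z_j$ iff the monadic second-order (MSO) theory of $(\mathbb N,<,Z_1,\dots,Z_j)$ is decidable.

*Proof.* Suppose the theory is decidable. The positions of $\mathcal T$ form a subset of $W\times\mathbb N$ for a computable finite set $W$. A move increases $h$ by at most $k$. Its existence depends on $h$ only through $\min(h,r+k)$ and the guards containing $h$.

Code sets of positions as $W$-indexed tuples of subsets of $\mathbb N$. Then $\mathcal T$ is effectively definable in the structure. Defender's winning region is defined by a $\mu$-calculus formula depending only on $d$ [12, 5], and hence by an MSO formula. Lemmas 9 and 12 complete this direction.

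Conversely, take the FLTS with one state and no registers that can always read a name outside the history, with tag $\mathsf{next}$. Give it, for each $i$, a loop with a nullary tag $t_i$ and guard $Z_i$.

An MSO sentence translates effectively into a Büchi automaton reading the characteristic word of $Z_1,\dots,Z_j$ [6]. Acceptance by this automaton is expressed by a $\mu$-calculus formula with propositions $p_i$ and a next-step operator. Replace $p_i$ by $\langle t_i\rangle\top$, its negation by $[t_i]\bot$, and the next-step operator by $\text{И}x.\langle\mathsf{next},x\rangle$. A history $H$ now represents position $|H|$ of the word. So the resulting formula holds at the empty history iff the sentence is true. ∎

For example, the set of squares is a harmless guard, and so is the set of powers of two, each taken on its own [11]. In contrast, let $e_0,e_1,\dots$ computably enumerate the halting set. The guard with characteristic word $10^{e_0}10^{e_1}1\cdots$ is computable, yet it makes model checking undecidable.

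## 5 Lower bounds

We use deterministic word RAMs with indirect addressing and any fixed instruction set computable in time polynomial in the word length $w$. As usual, an algorithm must work for every $w$ above a constant multiple of the logarithm of its input length plus its running time. All our reductions start from the following problem.

**Definition 17.** A *cube system* of dimension $m$ consists of a goal $g\in\{0,1\}^m$ and a list of *clauses* $(C,U)$. Here $C\subseteq\{0,1\}^m$ is given by a conjunction of literals, and $U$ is a set of at most two vectors, called *masks*. The *derivable* vectors form the least set that contains $z$ whenever, for some clause, $z\in C$ and $z\oplus u$ is derivable for all $u\in U$.

**Lemma 18.** Given a RAM program, an input, and numbers $w,n$ in unary, of total length $\lambda$, one can compute in polynomial time a cube system of dimension $n+O(\log\lambda)$. Its goal is derivable iff the program, with word length $w$, accepts within $2^n$ steps. The same holds with "does not accept" in place of "accepts".

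The proof is in Appendix B.

**Corollary 19.** Derivability of the goal is EXPTIME-hard. Moreover, there is a language $K$ such that:

- no word RAM decides $K$ in time $2^{(1-\delta)n}\mathrm{poly}(n)$, for any $\delta>0$;
- inputs of length $n$ reduce in polynomial time to cube systems of dimension $n+O(\log n)$.

*Proof.* Hardness is immediate from Lemma 18. For $K$ we diagonalise as in [8]. Let $K$ contain the strings $x$, of length $n$, that are padded codes of programs which do not accept $x$ within $2^n$ steps at word length $n^2$. Lemma 18 gives the reduction. A program deciding $K$ within the stated time would err on a sufficiently long code of itself. ∎

Put $R=r+|\mathcal L|$. For alternation-free formulas, Theorem 14 gives time $|\phi_0|^{O(1)}R^{k+2}$ when $k$ is fixed, and $|\phi_0|^{O(1)}k^k$ when the size-blind system is fixed.

**Theorem 20.** Let $0<\varepsilon<1$. The following hold for deterministic word RAMs, even for formulas with just one fixpoint, which is a least fixpoint.

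1. For every fixed $k\ge3$, formulas of width at most $k$ cannot be model checked on FRAs in time $|\phi_0|^{O(1)}R^{k-\varepsilon}$.
2. For every fixed FLTS and configuration, formulas cannot be model checked in time $|\phi_0|^{O(1)}k^{(1-\varepsilon)k}$, where $k$ is their width.

*Proof.* Take the cube system for a length-$n$ input to $K$, with $m=n+O(\log n)$. Pad vectors with unused coordinates and split them into $j$ *digits* from $\{0,1\}^c$. Represent the digits $v$ by distinct names $a_v$, and let $\vec a$ represent the goal. We use the formula

$$\phi_0=\Big(\mu X(x_1,\dots,x_j).\bigvee_{(C,U)}\big(\gamma_C\wedge\bigwedge_{u\in U}\delta_u\big)\Big)(\vec a).$$

When $\vec x$ represents $z$, the formula $\gamma_C$ will say that $z\in C$. The formula $\delta_u$ will say that $X$ holds of the representation of $z\oplus u$, at the same configuration. Restricted to the initial configuration and to representations, the approximants of the fixpoint are then the stages of derivation. So $\phi_0$ holds iff the goal is derivable. Write $u_1,\dots,u_j$ for the digits of $u$.

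*Part 1.* Let $j=k$ and $c=\lceil m/k\rceil$. The FRA has one register for each digit $v$. It is always available and initially holds $a_v$. The states are $q$ and the $q_v$, and we start at $q$ with history $\{a_v\mid v\in\{0,1\}^c\}$. The transitions are

$$q\xrightarrow{\mathsf{bit}_{l,\beta},\,v}q,\qquad q\xrightarrow{\mathsf{in}_{v'},\,v}q_{v\oplus v'},\qquad q_v\xrightarrow{\mathsf{out},\,v}q.$$

Here $\beta$ is the $l$-th bit of $v$, and $v'$ ranges over the digits occurring in masks. No transition changes the registers or the history.

Let $\gamma_C$ be the conjunction of the formulas $\langle\mathsf{bit}_{l,\beta},x_i\rangle\,x_i=x_i$ corresponding to the literals of $C$, and let

$$\delta_u=\langle\mathsf{in}_{u_1},x_1\rangle{\textstyle\bigvee_{y_1}}\langle\mathsf{out},y_1\rangle\cdots\langle\mathsf{in}_{u_k},x_k\rangle{\textstyle\bigvee_{y_k}}\langle\mathsf{out},y_k\rangle\,X(\vec y).$$

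We have $\mathrm{par}(X)=\emptyset$, and $x_i$ ceases to be live before $y_i$ is bound. So the width is at most $k$.

Also $|\phi_0|=\mathrm{poly}(n)$ and $R\le2^{n/k}\mathrm{poly}(n)$, and the instance can be written in time $R^2\mathrm{poly}(n)$. The supposed algorithm would decide $K$ in time $(2^{(1-\varepsilon/k)n}+2^{2n/3})\mathrm{poly}(n)$, contradicting Corollary 19.

*Part 2.* Let $c=\lfloor\log_2(m/\log_2^2m)\rfloor$ and $j=\lceil m/c\rceil$. We use no modalities. A literal about digit $i$ is expressed by the disjunction of $x_i=a_v$ over the digits $v$ satisfying it. Put

$$\theta_i=\bigvee_v(x_i=a_v\wedge y_i=a_{v\oplus u_i}),\qquad\delta_u={\textstyle\bigvee_{y_1}}\big(\theta_1\wedge\cdots{\textstyle\bigvee_{y_j}}(\theta_j\wedge X(\vec y))\cdots\big).$$

The formula has polynomial size. Its width satisfies $k\le2^c+j+1=(1+o(1))\,m/\log_2m$, so $k^k\le2^{(1+o(1))n}$. The supposed algorithm would decide $K$ in time $2^{(1-\varepsilon+o(1))n}$, again a contradiction. ∎

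Both parts pass information through the arguments of $X$. The next construction uses the history instead. Let $\mathcal A_0$ be the FRA with one state, no available registers, and a single loop $1^\circledast$. Its configurations are just histories, and its transitions are $H\xrightarrow{a}H\cup\{a\}$ for $a\notin H$.

**Theorem 21.** Model checking on size-blind presentations is EXPTIME-complete. It is EXPTIME-hard already for $\mathcal A_0$ and formulas whose fixpoints are all least fixpoints of arity zero.

*Proof.* Membership follows from Theorem 14(2). For hardness, take a cube system of dimension $m$ and put $D=m+1$.

The formulas $\mathrm{on}(x)=[x]\,x\ne x$ and $\mathrm{off}(x)=\langle x\rangle\,x=x$ test whether $x$ is in the history. The modality $\langle x\rangle$ switches an off name on. A name can never be switched off, but its variable can be given another fresh name.

For $1\le i\le D$, let *slot* $i$ be the tuple $\vec x_i$ of variables $x_{i,l,\beta}$ with $l\le m$ and $\beta\in\{0,1\}$. The slot *holds* $z$ if exactly the variables $x_{i,l,z_l}$ are on. Let $\mathrm{blank}_i$ say that all its variables are off, and $\mathrm{used}_i$ that some variable is on. Put

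$$\mathrm{cur}_j=\mathrm{used}_j\wedge\bigwedge_{i>j}\mathrm{blank}_i,\qquad\mathrm{next}_i=\mathrm{blank}_i\wedge\bigwedge_{i'>i}\mathrm{used}_{i'}.$$

Let $\gamma_{C,j}$ be the conjunction of $\mathrm{on}(x_{j,l,\beta})$ over the literals $z_l=\beta$ of $C$. Given $j$, $i$ and $u$, define

$$W_l\,\chi={\textstyle\bigvee_y}\Big(\Big(\bigvee_{\beta}\big(\mathrm{on}(x_{j,l,\beta})\wedge y=x_{i,l,\beta\oplus u_l}\big)\Big)\wedge\langle y\rangle\chi\Big).$$

If slot $j$ holds $z$ and slot $i$ is blank, then $W_1\cdots W_m$ writes $z\oplus u$ into slot $i$. Finally, let

$$\psi=\bigvee_{j}\bigvee_{(C,U)}\Big(\mathrm{cur}_j\wedge\gamma_{C,j}\wedge\bigwedge_{u\in U}\bigvee_{i\ge2}\big(\mathrm{next}_i\wedge W_1\cdots W_m\,X_i\big)\Big),$$

$$\phi_0=\text{И}\vec x_1.\langle x_{1,1,g_1}\rangle\cdots\langle x_{1,m,g_m}\rangle\;\text{И}\vec x_2.\mu X_2.\;\text{И}\vec x_3.\mu X_3.\cdots\text{И}\vec x_D.\mu X_D.\,\psi.$$

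This formula has polynomial size.

Consider positions of $\mathcal G$ at $\psi$ in which the slot variables have distinct names, slot 1 is used, and every slot is blank or holds a vector. Let $z$ be the vector in the last used slot, and let $\kappa=\sum_{i\text{ used}}2^{D-i}$. We claim that Defender wins iff $z$ has a derivation tree of height at most $2^D-1-\kappa$, where leaves have height 0.

We argue by downward induction on $\kappa$. Defender must choose the last used slot and a clause with $z\in C$, and Attacker may then choose $u\in U$. If $\kappa=2^D-1$, no slot is blank, so Defender wins exactly when she can choose $U=\emptyset$.

Otherwise she must choose the last blank slot $i$ and write $z\oplus u$ into it. Unfolding $X_i$ keeps slots $1,\dots,i$ and gives fresh, distinct names to all later slots, making them blank. The play returns to $\psi$ with vector $z\oplus u$ and counter $\kappa+1$. This proves the claim.

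The play first reaches $\psi$ with $z=g$ and $\kappa=2^m$, which allows height $2^m-1$. This suffices, since a smallest derivation repeats no vector along a branch. So $\phi_0$ holds iff $g$ is derivable. ∎

## 6 Conclusion

For size-blind systems and alternation-free formulas, the width determines the exponent of deterministic model checking almost exactly. Bounds on registers and arities alone leave the problem EXPTIME-complete. Two gaps remain for fixed $k\ge3$. The optimal exponent of $R$ lies between $k$ and $k+2$ without alternation. For fixed $d\ge2$ we can only place it between $k$ and $2k+4$, because of the cost of solving the parity game.

## A Proofs from Section 4

*Proof of Lemma 9.* We translate into the ordinary modal $\mu$-calculus. Take the Kripke structure whose worlds are triples $(s,H,\eta)$, with $\eta$ defined on all values of $\phi_0$. Define $\psi^*$ as follows.

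- Atoms become propositions, and Boolean connectives are kept.
- The quantifiers $\bigvee_x,\bigwedge_x$ become a diamond and a box for the relation that changes $\eta(x)$ arbitrarily.
- If $\psi=\text{И}x.\chi$, the quantifier becomes a diamond for the relation that sets $\eta(x)$ to a name outside $H\cup\eta(\mathrm{lv}(\psi))$.
- Modalities follow the transitions labelled $(t,\eta(\vec u))$.
- $X(\vec u)$ becomes $\langle\vec x:=\vec u\rangle X$, and $(\sigma X(\vec x).\chi)(\vec u)$ becomes $\langle\vec x:=\vec u\rangle\,\sigma X.\chi^*$. These relations perform simultaneous assignment.

Call an assignment $\Xi$ of sets of worlds to recursion variables *admissible* if each $\Xi(X)$ is equivariant and depends on $\eta$ only through $\{\vec x\}\cup\mathrm{par}(X)$. Put

$$\Xi_\eta(X)(\vec b)=\{(s,H)\mid(s,H,\eta[\vec x\mapsto\vec b])\in\Xi(X)\}.$$

This function depends only on the restriction of $\eta$ to $\mathrm{par}(X)$, and is supported by $\eta(\mathrm{par}(X))$. Write $\psi\eta$ for the result of replacing each $u\in\mathrm{fv}(\psi)$ by $\eta(u)$.

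We claim that, for admissible $\Xi$, the set $[\![\psi^*]\!]_\Xi$ is equivariant, depends on $\eta$ only through $\mathrm{lv}(\psi)$, and satisfies

$$(s,H,\eta)\in[\![\psi^*]\!]_\Xi\iff(s,H)\in[\![\psi\eta]\!]_{\Xi_\eta}.$$

The proof is by induction on $\psi$. Atoms, Boolean connectives, modalities and recursion variables are immediate. For quantifiers, the bound variable belongs to no $\mathrm{par}(Y)$ with $Y$ free in $\psi$, so changing it leaves $\Xi_\eta$ unchanged.

For $\text{И}x.\chi$, any two names outside $H\cup\eta(\mathrm{lv}(\psi))$ are exchanged by a transposition that fixes $s$, $H$ and $\eta(\mathrm{lv}(\psi))$. By induction, either all of these names satisfy $\chi$ or none does. Thus "some such name" is equivalent to "all but finitely many names".

For $(\sigma X(\vec x).\chi)(\vec u)$, let $U_\alpha$ be the ordinal approximants of $\sigma X.\chi^*$. By induction each $\Xi[X\mapsto U_\alpha]$ is admissible, since admissibility is also preserved at limits. Fix $\eta$ and let $f_\alpha=(\Xi[X\mapsto U_\alpha])_\eta(X)$. No variable of $\vec x$ belongs to $\mathrm{par}(X)$, or to $\mathrm{par}(Y)$ for $Y$ free in $\psi$. The induction hypothesis therefore gives

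$$f_{\alpha+1}(\vec b)=[\![\chi\,\eta[\vec x\mapsto\vec b]]\!]_{\Xi_\eta[X\mapsto f_\alpha]}.$$

So the $f_\alpha$ are the approximants of the $\mu$FHML fixpoint, and the claim follows.

We now use the game theorem for the $\mu$-calculus [12, 5]. In any Kripke structure, a world satisfies a sentence iff Defender wins its evaluation game. There, she wins an infinite play iff the outermost variable $X$ unfolded infinitely often is a $\nu$-variable.

If $Y\ne X$ is also unfolded infinitely often, the play leaves the body of $Y$ infinitely often. Hence some $Y'\succ Y$ is unfolded infinitely often. Repeating this argument gives $X\succ^+Y$, so $\Omega(X)\ge\Omega(Y)$. The winning condition is therefore the parity condition of Definition 8.

Finally, contract the forced moves at $\sigma X.\chi^*$ and at $X$. Restricting valuations to live values is then a functional bisimulation from the evaluation game to $\mathcal G$. ∎

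## B Proofs from Section 5

*Proof of Lemma 18.* Following [14, 13], we first make the memory single-use and then route its requests through a network. A third step turns the network into a cube system.

**Step 1: single-use memory.** We construct $b=n+O(\log\lambda)$, a word $c_0$, and circuits $E,F$ of size $\mathrm{poly}(\lambda)$. With $T=2^{b-1}$, they define for $t<T$

$$e_t=E(c_t),\qquad y_t=\begin{cases}c_{e_t}&\text{if }e_t<T,\\0&\text{otherwise,}\end{cases}\qquad c_{t+1}=F(c_t,y_t).$$

We require that:

- each *key* satisfies $e_t\le t$ or $e_t=T+t$;
- the keys are pairwise distinct;
- a fixed bit of $c_{T-1}$ says whether the program accepts within $2^n$ steps.

View the computation as a sequence of memory accesses. The first ones write the input, the next ones carry out the first $2^n$ instructions, and the rest are idle. Between accesses, a polynomial-size circuit updates the *control*: the program counter, registers, step counter and answer.

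Represent memory as a binary tree of height $w$. A *record* consists of two pointers or of one word. The word $c_t$ contains $t$, the control, a root pointer, a current pointer $p$, a depth and one record. A pointer $p\ge1$ refers to the record in $c_p$. The pointer 0 refers to the all-zero record, which represents an untouched subtree. Initially the root pointer is 0.

An access takes $w+1$ steps, starting at depth 0 with $p$ equal to the root pointer. Step $t$ uses key $p$, or $T+t$ if $p=0$. It copies the record received into $c_{t+1}$, with the following changes.

- At an inner node, the pointer selected by the next address bit becomes $p$. In the copy it is replaced by $t+2$.
- At a leaf, the word is passed to the control. In the copy it is replaced if the access is a write.
- At depth 0, the root pointer also becomes $t+1$.

Each access thus replaces one root-to-leaf path by a new copy. Between accesses, the records reachable from the root form a tree representing the memory, and none of them has been read. A record that is read leaves the tree permanently. This gives the first two requirements. The third holds once $T$ exceeds $(w+1)(\lambda+O(2^n))$.

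**Step 2: routing.** *Locations* are $b$-bit numbers. A *level-$\ell$ block* consists of the locations with given top $\ell$ bits. Let $P_\ell(t)$ be the first location of the level-$\ell$ block containing $e_t$, plus the number of $t'<t$ whose keys lie in that block.

Since keys are distinct, $P_\ell(t)$ lies in that block and $P_\ell$ is injective. Requests fill each block in order of time and without gaps. Also $P_0(t)=t$ and $P_b(t)=e_t$.

For $\ell<b$, let $\beta_\ell(t)$ be the $(\ell+1)$-st bit of $e_t$ from the top, which we call its *next bit*. For $0\le i\le b$, let $P_{\ell,i}(t)$ take its lowest $i$ bits from $P_{\ell+1}(t)$ and its other bits from $P_\ell(t)$.

We claim that $P_{\ell,i}$ is injective on requests with the same next bit. Suppose two such requests $t<t'$ collide. The top $\ell$ bits of $P_{\ell,i}(t)$ are those of $e_t$, so the two keys lie in one level-$(\ell+1)$ block. Hence

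$$0<P_{\ell+1}(t')-P_{\ell+1}(t)\le P_\ell(t')-P_\ell(t)<2^i.$$

The last inequality holds because $P_\ell(t)$ and $P_\ell(t')$ agree outside their lowest $i$ bits. But the collision also gives $P_{\ell+1}(t')\equiv P_{\ell+1}(t)\pmod{2^i}$, a contradiction.

The following table therefore assigns at most one word to each *wire*. In it, $t<T$ and $\beta=\beta_\ell(t)$.

| Wire | Contents |
|---|---|
| $\mathsf C[t]$ | $c_t$ |
| $\mathsf K_\ell[P_\ell(t)]$ | $e_t$ |
| $\mathsf Y_\ell[P_\ell(t)]$ | $y_t$ |
| $\mathsf M_{\ell,\beta,i}[P_{\ell,i}(t)]$ | $(e_t,P_{\ell+1}(t))$ |
| $\mathsf R_{\ell,\beta,i}[P_{\ell,i}(t)]$ | $y_t$ |
| $\mathsf N_\ell[p]$, if all locations before $p$ in its level-$\ell$ block are occupied | the numbers $(n_0,n_1)$ of requests at those locations with next bit 0 and 1 |

Wires are filled by the following schemes. A scheme applies only when the wires it reads are already filled.

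1. Set $\mathsf C[0]\leftarrow c_0$. For $0<p<T$, set $\mathsf C[p]\leftarrow F(\mathsf C[p-1],\mathsf Y_0[p-1])$. Set $\mathsf K_0[p]\leftarrow E(\mathsf C[p])$.
2. If $p$ is first in its level-$\ell$ block, set $\mathsf N_\ell[p]\leftarrow(0,0)$. Otherwise obtain $\mathsf N_\ell[p]$ from $\mathsf N_\ell[p-1]$ by incrementing the component selected by the next bit of $\mathsf K_\ell[p-1]$.
3. If $\mathsf K_\ell[p]=e$ has next bit $\beta$ and $\mathsf N_\ell[p]=(n_0,n_1)$, set $\mathsf M_{\ell,\beta,0}[p]\leftarrow(e,p_0+n_\beta)$. Here $p_0$ is the first location of the level-$(\ell+1)$ block of $e$.
4. Suppose $i<b$ and $\mathsf M_{\ell,\beta,i}[p]=(e,p^*)$. Let $p'\in\{p,p\oplus2^i\}$ agree with $p^*$ at the bit of weight $2^i$. Set $\mathsf M_{\ell,\beta,i+1}[p']\leftarrow(e,p^*)$, and, as a separate scheme, $\mathsf R_{\ell,\beta,i}[p]\leftarrow\mathsf R_{\ell,\beta,i+1}[p']$.
5. If $\mathsf M_{\ell,\beta,b}[p]=(e,p^*)$, set $\mathsf K_{\ell+1}[p]\leftarrow e$, and, as a separate scheme, $\mathsf R_{\ell,\beta,b}[p]\leftarrow\mathsf Y_{\ell+1}[p]$.
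6. If $\mathsf K_b[p]$ is filled, set $\mathsf Y_b[p]\leftarrow\mathsf C[p]$ for $p<T$, and $\mathsf Y_b[p]\leftarrow0$ for $p\ge T$.
7. Set $\mathsf Y_\ell[p]\leftarrow\mathsf R_{\ell,\beta,0}[p]$.

By the definitions of $P_\ell$ and $P_{\ell,i}$, applying a scheme to entries of the table produces an entry of the table.

Conversely, $\mathsf C[t]$ and all wires of request $t$ get filled, by induction on $t$. Scheme 1 fills $\mathsf C[t]$ and $\mathsf K_0[t]$. Schemes 2–5 carry the key to $\mathsf K_b[e_t]$, using only counts of earlier requests. Scheme 6 then applies, because $e_t\le t$ or $e_t\ge T$. Schemes 4, 5 and 7 carry the reply back to $\mathsf Y_0[t]$.

**Step 3: clauses.** After splitting cases, there are $O(b^2)$ schemes and $O(b^2)$ families of wires. A scheme filling a wire at location $p$ reads at most two wires, at locations of the form $p$, $p-1$ or $p\oplus2^i$.

For each scheme, build a polynomial-size circuit of fan-in two whose inputs are $p$ and the words read. It outputs the new word and a bit $\mathsf{ok}$ stating that the side conditions hold. Make $\mathsf{ok}$ depend syntactically on every input $x$ by conjoining $x\vee\neg x$.

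A *fact* is a location together with a label. The label is either (wire family, bit index, bit value) or (scheme, gate, bit value). There are polynomially many labels, so facts are vectors of dimension $b+O(\log\lambda)=n+O(\log\lambda)$. We use the following implications.

- An input gate obtains its value from the corresponding bit of $p$, or from a fact about the wire it reads.
- An inner gate has one implication for each row of its truth table, with a premise for each of its inputs.
- A wire fact follows from the corresponding output fact together with $\mathsf{ok}=1$.

Each implication has at most two premises. Their labels differ from that of the conclusion by fixed masks, and so do the locations $p$ and $p\oplus2^i$. On the cube where $p$ has exactly $i$ trailing zeros, we have $p-1=p\oplus(2^{i+1}-1)$. The implications are therefore expressed by polynomially many clauses, computable in polynomial time.

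Every bit of a filled wire is derivable, by induction on the order of filling. Conversely, every derivable wire fact is true of the table, by induction on its derivation. Indeed, deriving $\mathsf{ok}=1$ requires a fact for every input bit. By induction, the wires read have entries in the table and all input facts used are correct. The gate facts used are then correct too, and the table is closed under the scheme.

Take as goal the fact that the answer bit of $\mathsf C[T-1]$ is 1, or, for the second statement of the lemma, that it is 0. ∎
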